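# Parallel Splitting in Õ(√m) Oracle Rounds for m Linear Constraints and Blocks of Bounded Coupling Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel splitting methods solve a linearly constrained separable convex program in rounds, in each of which every block solves one subproblem. Accelerated ADMM-type methods need order $1/\varepsilon$ rounds. To our knowledge, the known high-accuracy methods for black-box blocks need order $m$ or $\sqrt n$ rounds, where $m$ is the number of constraints and $n$ is the number of blocks. We give a deterministic method that needs $\tilde O(\sqrt m)$ rounds when each block enters the constraints through a map of bounded rank. The number of blocks, the accuracy and the given bounds on a saddle point appear only in logarithms. No smoothness, strong convexity or error bound is assumed. We count oracle rounds only: the coordinator knows the constraints and solves a convex entropy minimization problem exactly between rounds. We also show that deterministic methods need $\tilde\Omega(m^{1/7})$ rounds for blocks of dimension three, and $\tilde\Omega(m^{1/3})$ rounds for blocks of logarithmic dimension. The optimal exponent remains open.

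## 1 Introduction

We study the separable convex program

$$
\min_{x_1,\dots,x_n}\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad Ax=\sum_{i=1}^n A_ix_i=b\in\mathbb R^m, \tag{1}
$$

where each $f_i$ is a closed proper convex function on a Euclidean space. We assume that (1) has a saddle point $(x^*,\lambda^*)$, that is, $Ax^*=b$ and $-A_i^T\lambda^*\in\partial f_i(x_i^*)$. Bounds $\|x^*\|\le D$ and $\|\lambda^*\|\le R$ are given, with the starting point taken as the origin. We call $x$ an *$\varepsilon$-solution* if

$$
f(x)-f(x^*)+2R\|Ax-b\|\le\varepsilon. \tag{2}
$$

Since $f(x)-f(x^*)\ge-R\|Ax-b\|$, this implies $|f(x)-f(x^*)|\le\varepsilon$ and $\|Ax-b\|\le\varepsilon/R$.

The *coupling rank* of (1) is $d=\max_i\operatorname{rank}A_i$. It is small when the blocks are small, as in group-sparse recovery with small groups or in programs over many small cones. It is also small when each of many large subsystems uses a few shared resources, a typical setting for the decomposition of Dantzig and Wolfe (1960). In these problems $n$ can be far larger than $m$.

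A parallel splitting method works in *rounds*. In each round every block answers one proximal query, and a coordinator that knows $A$ and $b$ chooses the next queries.

Lu, Li, Lin and Yan (2016) sought to accelerate such methods for $f_i=g_i+h_i$, with $g_i$ smooth and $h_i$ simple. Their Fast PALM has rate $O(1/K^2)$ after $K$ iterations, but its subproblem couples all blocks. Their Fast PL-ADMM-PS splits the blocks, but retains an $O(1/K)$ term. Ouyang and Xu (2021) proved that such a term is unavoidable for $K$ up to order $m$, when $A$ is accessed only through matrix-vector products. This leaves open whether splitting itself is the obstacle.

Two classical approaches give high accuracy when the coordinator may compute freely. The first applies a cutting-plane method to the multiplier and takes $\tilde O(m)$ rounds (Nemirovski and Yudin 1983). Xu (2022) and Fomin and Gasnikov (2026) combine cutting planes with first-order inner methods. The second is an interior-point method with the universal barrier of each block (Nesterov and Nemirovskii 1994). For blocks of bounded dimension it takes $\tilde O(\sqrt n)$ iterations.

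The closest work to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye (2022). They combine the two approaches and use $\tilde O(n)$ oracle calls in total for small blocks, but make these calls sequentially.

For explicit linear programs, Lee and Sidford (2014) reduced the iteration count from $\sqrt n$ to the square root of the rank. We know of no such result for black-box convex blocks. The universal barrier of the whole $m$-dimensional dual problem has the right parameter, but the known ways of evaluating it make polynomially many calls to every block. Highly parallel methods (Bubeck et al. 2019) also make polynomially many queries per round, and their gain over cutting planes is limited to low accuracy.

| Fast PL-ADMM-PS | Cutting planes | Interior point (bounded block dimension) | This work (bounded $d$) |
|:-:|:-:|:-:|:-:|
| $O(1/\varepsilon)$ | $\tilde O(m)$ | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt m)$ |

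*Table 1: Numbers of rounds for problem (1). The last three methods ask much more of the coordinator than the first.*

Our contributions are the following.

- We give a deterministic method that finds an $\varepsilon$-solution of (1) in $\tilde O(d^{9/4}\sqrt m+d^{7/2})$ rounds (Theorem 2). Here $\tilde O$ hides powers of $\log(2n+\|A\|DR/\varepsilon)$. For bounded $d$ and $n\ge m^2$, this improves both high-accuracy bounds in Table 1 at least quadratically, up to logarithms.
- For blocks of bounded dimension, $\tilde O(\sqrt m)$ rounds also suffice when each block makes only one proximal gradient step per round and reports its value (Corollary 1).
- We prove that a power of $m$ is necessary for deterministic methods, already for blocks of dimension three (Theorem 3).

The method sends different multipliers to different blocks. As with the center-of-gravity method, the coordinator uses exact integrals of log-concave functions. We make no claim about arithmetic cost.

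## 2 An Entropic Method for Sums of Low-Rank Functions

We first treat a problem that contains the dual of (1):

$$
\min_{y\in Y}\ F(y)=\psi_0(y)+\sum_{i=1}^n\psi_i(y),\qquad Y=\{y\in\mathbb R^m:\|y\|\le1\}. \tag{3}
$$

Fix $0<\varepsilon\le G$ and put $\delta=\varepsilon/(8000n)$. The function $\psi_0$ is affine and known, with slope of norm at most $G$. Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex and satisfies $\psi_i(y)=\psi_i(P_iy)$. Here $P_i$ is the orthogonal projection onto a known subspace $U_i$ of dimension $d$, with $1\le d\le m$.

A query to block $i$ at a point $z$ with $\|z\|\le2$ returns a *cut*. This is an affine function $\ell$ with

$$
\ell\le\psi_i\ \text{ on }\mathbb R^m,\qquad \ell(z)\ge\psi_i(z)-\delta,\qquad\|\nabla\ell\|\le G.
$$

Its slope necessarily lies in $U_i$. A round consists of one query to each block.

**Phases.** Let $\hat\psi_i$ be the maximum of the cuts received from block $i$, and let

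$$F_{\rm lo}=\min_Y\Big(\psi_0+\sum_i\hat\psi_i\Big).$$

We also keep a point $y^\sharp\in Y$ and a number $F_{\rm up}\ge F(y^\sharp)$. We start with one round at $y^\sharp=0$ and set $F_{\rm up}=\psi_0(0)+\sum_i\hat\psi_i(0)+n\delta$. Then we run Algorithm 1 repeatedly, as long as $\Delta=F_{\rm up}-F_{\rm lo}>\varepsilon/2$. Each run is a *phase*.

By the minimax theorem, there are convex combinations $\ell_i^0$ of the cuts of block $i$ such that

$$
\min_Y\Big(\psi_0+\sum_i\ell^0_i\Big)=F_{\rm lo}. \tag{4}
$$

At the start of a phase we fix $\Delta$, $F_{\rm lo}$ and the $\ell_i^0$, and define

$$
\varphi_i=\frac{1000}{\Delta}(\psi_i-\ell_i^0),\qquad
\varphi_0=\frac{1000}{\Delta}\Big(\psi_0+\sum_i\ell_i^0-F_{\rm lo}\Big).
$$

During the phase, all cuts and the models $\hat\psi_i$ are transformed in the same way as $\psi_i$. The transformed models are denoted by $\hat\varphi_i$.

Thus $0\le\hat\varphi_i\le\varphi_i$, the function $\varphi_0$ is nonnegative on $Y$, and the oracle error is at most $1/(4n)$. The slopes of $\varphi_0$ and of all cuts have norm at most $S=2000(n+1)G/\varepsilon$. The parameters of the method are

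$$
\Gamma=\lceil\log_2(32nS)\rceil,\qquad \Lambda=120d^{3/2}\Gamma,\qquad Q=512d\Gamma^2,\qquad\eta=\frac1{256d\Gamma},
$$

$$
\alpha=\min\Big\{\frac1{2\Lambda},\sqrt{\frac{Q}{\Lambda m\Gamma}}\Big\},\qquad T=\Big\lceil\frac{12Q}\alpha\Big\rceil,\qquad\omega=\frac1{4T\alpha\Lambda}.
$$

**The master problem.** A phase consists of epochs, and each epoch records $T$ *serious steps*. The record of step $s$ holds a point $y^s$, a vector $v^s\in\mathbb R^n$, a probability measure $\mu^s$ with mean $y^s$, and the set of blocks that passed a local test.

Below, $s=1,\dots,T$ ranges over the serious steps of the *previous* epoch. Let $\mathcal P_i$ be the set of those steps at which block $i$ passed. Let $\bar\nu_s$ be the law of $y^s+(\xi-y^s)/\Lambda$ for $\xi\sim\mu^s$. Let $\pi$ and $\pi_i$ be the uniform probability measures on $Y$ and $Y\cap U_i$.

The variables are $y\in\mathbb R^m$, $v\in\mathbb R^n_{>0}$, probability measures $\mu$ and $\nu_s$ on $Y$, and probability measures $\rho_i$ on $Y\cap U_i$. Given weights $w_i>0$, we minimize

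$$
\Phi=\mathrm{KL}(\mu\|\pi)+\sum_iw_i\Big[\mathrm{KL}(\rho_i\|\pi_i)+\ln\frac1{v_i}\Big]+\omega\sum_s\mathrm{KL}(\nu_s\|\bar\nu_s) \tag{5}
$$

subject to

$$
\begin{aligned}
&\varphi_0(y)+\textstyle\sum_iv_i\le1,\qquad v_i\ge 1/(4n),\\
&\operatorname{mean}\mu=y,\qquad\operatorname{mean}\rho_i=P_iy,\qquad\operatorname{mean}\nu_s=(1-\alpha)y^s+\alpha y,\\
&\mathbb E_\mu\,\ell_+\le v_i,\qquad\mathbb E_{\rho_i}\ell_+\le v_i,\\
&\mathbb E_{\nu_s}\ell_+\le18v_i^s+\alpha v_i\qquad(s\in\mathcal P_i).
\end{aligned} \tag{6}
$$

Here KL is relative entropy and $\ell_+=\max(\ell,0)$. The last two lines are imposed for every $i$ and every cut $\ell$ received so far from block $i$. In epoch $0$ there are no measures $\nu_s$. Feasibility implies $\sum_iv_i\le1$, so every term of (5) is nonnegative.

---

**Algorithm 1: One phase.**

For each epoch $j=0,\dots,\Gamma$, set $w_i=m/(dn)$ for all $i$. Repeat the following until $T$ serious steps have been recorded.

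1. If $\min_Y(\varphi_0+\sum_i\hat\varphi_i)>1/2$, end the phase early.
2. Solve (5)–(6).
3. *Local test ($2d$ rounds).* Let $\Sigma_i$ be the covariance of $\rho_i$, and let $u_1,\dots,u_d$ be an orthonormal basis of $U_i$. Query block $i$ at the points $P_iy\pm\frac1{10}\Sigma_i^{1/2}u_k$. The block *passes* if each returned cut is at most $16v_i$ at its query point. Otherwise it *fails*, and $w_i$ is multiplied by $1+\eta$.
4. *Global test (one round, only for $j\ge1$).* Let $\bar y_i$ and $\bar v_i$ be the averages of $y^s$ and $v_i^s$ over $s\in\mathcal P_i$. Query block $i$ at
$$z_i=(1-\beta)\bar y_i+\beta y,\qquad\beta=\frac{\alpha}{4-3\alpha}.$$
With $\ell_i$ the returned cut, put $X_i=(\ell_i(z_i)-360\bar v_i)_+$. The step is *null* if $\sum_iX_i>20\alpha$.
5. If the step is not null, record it as a serious step.

If all epochs are completed, let $\hat y$ be the average of all recorded points, where a point of epoch $j$ has weight $p_j/T$ and $p_j=2^j/(2^{\Gamma+1}-1)$. Set $y^\sharp=\hat y$ and decrease $F_{\rm up}$ by $\Delta/2$.

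---

**Proposition 1.** *Suppose that a solution of (5)–(6) has log-concave $\mu$, and that block $i$ passes. Then $\varphi_i(y)\le17v_i$. Moreover, every cut $\ell$ of block $i$, including those received later, satisfies*

$$
\mathbb E_{\xi\sim\mu}\,\ell_+\big(y+c(\xi-y)\big)\le18v_i\qquad(0\le c\le1/\Lambda).
$$

**Proposition 2.** *Every master problem reached by Algorithm 1 has a solution, and its measures are log-concave. In each epoch every block fails at most $Q$ times, and there are at most $1+2688\,\alpha\Lambda m\Gamma$ null steps.*

**Proposition 3.** *If all epochs are completed, then $F(\hat y)\le F_{\rm lo}+\Delta/2$.*

**Theorem 1.** *For problem (3), the method maintains $F_{\rm lo}\le\min_YF\le F(y^\sharp)\le F_{\rm up}$. It reaches $F_{\rm up}-F_{\rm lo}\le\varepsilon/2$ within*

$$
O\big(d^{9/4}\sqrt m\,\Gamma^4+d^{7/2}\Gamma^5\big) \tag{7}
$$

*rounds, where $\Gamma=O(\log(2nG/\varepsilon))$.*

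The square root comes from a balance between two counts.

First, the weights $w_i$ ensure that each block fails only $\tilde O(d)$ times per epoch. Some block may still fail at every step, and by a large amount. The global test certifies that such a failure is harmless once the iterate is diluted by a factor of order $\alpha$ with earlier points. Averaging $\tilde O(d/\alpha)$ iterates therefore repairs all blocks at once.

Second, moving a log-concave measure a fraction $\alpha$ of the way toward a solution costs only about $\alpha m$ units of entropy, rather than $m$. For fixed $d$, the global test can therefore be violated only $\tilde O(\alpha m)$ times. The choice $\alpha\approx m^{-1/2}$ balances the two counts.

Several ingredients come from earlier work. The phases follow the level method (Lemaréchal, Nemirovskii and Nesterov 1995). Minimizing relative entropy at a given mean defines the entropic barrier (Bubeck and Eldan 2015), which Dong et al. (2022) combine with cuts of an outer model. Multiplicative reweighting of violated constraints goes back to Clarkson (1995). The new elements are the contracted measures $\nu_s$, the bound on the cost of moving them, and the blockwise repair of the average.

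## 3 Parallel Splitting for the Linearly Constrained Problem

We return to (1). Put $\gamma=\varepsilon/D^2$ and $\kappa=\|A\|DR/\varepsilon$, and define

$$
\psi_0(y)=2R\langle y,b\rangle,\qquad
\psi_i(y)=-\min_{x_i}\Big\{f_i(x_i)+\frac\gamma2\|x_i\|^2+2R\langle y,A_ix_i\rangle\Big\}. \tag{8}
$$

The minimization in (8) is one evaluation of the proximal map of $f_i$. Any $\delta$-minimizer $x_i$ gives the cut

$$
\ell(y)=-f_i(x_i)-\tfrac\gamma2\|x_i\|^2-2R\langle y,A_ix_i\rangle.
$$

We take for $U_i$ a $d$-dimensional subspace containing the range of $A_i$. We then run the method of Section 2 with $G=10\varepsilon(1+\kappa)^2$. At termination, we form $\hat x_i$ from the points returned by block $i$, using the coefficients of $\ell_i^0$ in (4). This is the usual Dantzig–Wolfe recovery.

**Theorem 2.** *Let (1) have coupling rank $d$ and a saddle point with $\|x^*\|\le D$ and $\|\lambda^*\|\le R$. Suppose that in each round every block returns a $\delta$-minimizer of (8) and its value. Then $\hat x$ is an $\varepsilon$-solution, and the number of rounds is bounded by (7) with $\Gamma=O(\log(2n+\kappa))$.*

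Now let $f_i=g_i+h_i$, where $g_i$ and $h_i$ are closed and convex and $\nabla g_i$ is $L$-Lipschitz. In a *linearized round*, each block evaluates $\nabla g_i$ once, the proximal map of $h_i$ once, and $f_i$ at the resulting point. Put $\Gamma'=\Gamma+\log(2+LD^2/\varepsilon)$.

**Corollary 1.** *Under the assumptions on (1) in Theorem 2, an $\varepsilon$-solution can be found in a number of linearized rounds bounded by (7) times*

1. *$O(d'\,\Gamma')$, if every block has dimension at most $d'$;*
2. *$O\big(\sqrt{1+LD^2/\varepsilon}\;\Gamma'\big)$, for blocks of any dimension.*

For bounded $d$, neither case has a term of order $1/\varepsilon$, and $\|A\|$ and $R$ appear only in logarithms. This does not contradict Ouyang and Xu (2021), because our coordinator knows $A$.

## 4 A Lower Bound

One might hope that small blocks can always be coordinated in polylogarithmically many rounds. For deterministic methods this is false, even with a stronger oracle than Theorem 2 uses. Let each block return, once per round, the exact proximal map of $f_i$ at any point and with any step size, together with the value of $f_i$ at the result.

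**Theorem 3.** *Let $K\ge2$. In each of the two regimes*

1. *block dimensions at most $3$, and $n,m=O((K\log K)^7)$;*
2. *block dimensions $O(\log K)$, and $n,m=O(K^3\log^4K)$,*

*there are $A$, $D$ and $R$ with $\|A\|=1$ and $DR=O(n)$ for which the following holds. For every deterministic $K$-round method, some instance of (1) with $b=0$, $\|x^*\|\le D$ and $\|\lambda^*\|\le R$ makes the left side of (2) at least $1/2$ at the output.*

At constant accuracy these instances have $\Gamma=O(\log K)$. Hence the factor $\sqrt m$ in (7) cannot be replaced by $m^c$ with $c<1/3$, even at the price of higher powers of $d$ and $\Gamma$.

## 5 Conclusions

For bounded coupling rank, a separable convex program with $m$ linear constraints can be solved to high accuracy in $\tilde O(\sqrt m)$ rounds of parallel splitting. In this setting, neither the $1/K$ rate nor a polynomial dependence on the number of blocks is inherent in splitting.

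Our bounds do not match. For blocks of logarithmic dimension, the best deterministic exponent of $m$ lies between $1/3$ and $1/2$. We have not optimized the powers of $d$ and $\Gamma$, and we report no experiments. A practical replacement for the master problem remains to be found.

## References

- Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Bubeck, S., and Eldan, R. 2015. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
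- Dantzig, G. B., and Wolfe, P. 1960. Decomposition principle for linear programs. *Oper. Res.* 8.
- Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
- Fomin, I., and Gasnikov, A. V. 2026. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- Lee, Y. T., and Sidford, A. 2014. Path finding methods for linear programming. *FOCS*.
- Lemaréchal, C.; Nemirovskii, A.; and Nesterov, Y. 1995. New variants of bundle methods. *Math. Program.* 69.
- Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Lu, C.; Li, H.; Lin, Z.; and Yan, S. 2016. Fast proximal linearized alternating direction method of multiplier with parallel splitting. *AAAI*. arXiv:1511.05133.
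- Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. 2013. Gradient methods for minimizing composite functions. *Math. Program.* 140.
- Nesterov, Y., and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Ouyang, Y., and Xu, Y. 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185. arXiv:1808.02901.
- Xu, Y. 2022. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. *SIAM J. Optim.* 32. arXiv:2010.02282.

---

# Supplementary Material

Section A collects the tools. Sections B, C and D prove the results of Sections 2, 3 and 4.

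## A Some Lemmas

We write $H$ for differential entropy and $\operatorname{sd}$ for standard deviation.

**Lemma 1** (Lovász and Vempala 2007, Section 5). *Affine images of log-concave measures are log-concave. If $X$ is a real log-concave variable with mean $0$ and variance $1$, then its density is at most $1$, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>t)\le e^{1-t}$.*

In particular $\Pr(X\ge1/10)\ge1/e-1/10>1/4$. The density bound also gives $H(Z)\ge\ln\operatorname{sd}(Z)$ for every nonconstant real log-concave $Z$.

The next lemma is a form of the Pythagorean inequality of Csiszár (1975). Put $B(r)=r-1-\ln r\ge0$.

**Lemma 2.** *Suppose that (5)–(6) has a feasible point of finite cost at which all inequalities are strict. Then it has a minimizer $\mathsf P$, all measures of $\mathsf P$ are log-concave, and every feasible $\mathsf P'$ satisfies*

$$
\Phi(\mathsf P')\ge\Phi(\mathsf P)+\mathrm{KL}(\mu'\|\mu)+\sum_iw_i\Big[\mathrm{KL}(\rho_i'\|\rho_i)+B\Big(\frac{v_i'}{v_i}\Big)\Big]+\omega\sum_s\mathrm{KL}(\nu_s'\|\nu_s). \tag{9}
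$$

*Proof.* The feasible set is compact under weak convergence of measures, and $\Phi$ is lower semicontinuous. So a minimizer exists.

There are finitely many scalar constraints, and each is affine in the variables. Every measure of the strictly feasible point has a density, and hence a nonsingular covariance. Multiplying that density by $1+\langle a,\xi-\text{mean}\rangle$ for small $a$ moves the mean in any prescribed direction and keeps the cost finite. The optimal value is therefore a finite convex function of small perturbations of the constraints. Any subgradient of this function at zero provides Lagrange multipliers.

The minimizer $\mathsf P$ minimizes the Lagrangian, which separates over the variables. Its part for a measure $\nu'$ has the form $w\,\mathrm{KL}(\nu'\|\nu^0)+\mathbb E_{\nu'}c$. Here $\nu^0$ is the reference measure, and $c$ is an affine function plus a nonnegative combination of functions $\ell_+$. This part equals a constant plus $w\,\mathrm{KL}(\nu'\|\nu)$, where $\nu\propto e^{-c/w}\nu^0$.

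The measure $\nu$ is log-concave because $c$ is convex and $\nu^0$ is log-concave. For $\nu^0=\bar\nu_s$, the latter follows from the same lemma in the previous epoch.

Similarly, the part for $v_i'$ equals a constant plus $w_iB(v_i'/v_i)$. The part for $y'$ is affine and has a minimizer, so it is constant. Finally, the Lagrangian equals $\Phi$ at $\mathsf P$ and is at most $\Phi$ at $\mathsf P'$. This gives (9). ∎

**Lemma 3.** *At a solution of (5)–(6) with log-concave $\mu$, every affine $\ell$ with slope in $U_i$ satisfies $\operatorname{sd}_\mu(\ell)\le12d\operatorname{sd}_{\rho_i}(\ell)$.*

*Proof.* We may assume that $\ell$ is linear and nonzero. Let $\xi\sim\rho_i$, and let $\zeta$ be the projection onto $U_i$ of an independent sample from $\mu$. Put $\theta=1/(d+1)$ and $Z=(1-\theta)\xi+\theta\zeta$.

By convexity, the law of $Z$ satisfies all the constraints on $\rho_i$. Optimality of $\rho_i$ therefore gives $H(Z)\le H(\xi)$. Hence the mutual information between $\zeta$ and $Z$ is

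$$
H(Z)-H((1-\theta)\xi)\le d\ln(1+1/d)\le1.
$$

By data processing, the mutual information between $\ell(\zeta)$ and $\ell(Z)$ is also at most $1$. Since $H(\ell(Z))\ge H(\theta\ell(\zeta))$, we obtain

$$
1\ge H(\theta\ell(\zeta))-H((1-\theta)\ell(\xi))\ge\ln\frac{\theta\operatorname{sd}_\mu(\ell)}{\sqrt{2\pi e}\,(1-\theta)\operatorname{sd}_{\rho_i}(\ell)}.
$$

The last step uses Lemma 1 and the Gaussian upper bound on entropy. The claim follows from $(1-\theta)/\theta=d$ and $e\sqrt{2\pi e}<12$. ∎

## B Convergence Analysis of the Entropic Method

### Proof of Proposition 1

At each of the $2d$ test points, $\varphi_i\le16v_i+1/(4n)\le17v_i$. Their average is $P_iy$, so $\varphi_i(y)\le17v_i$.

Let $\ell$ be any cut of block $i$, and put $\sigma=17v_i-\ell(y)\ge0$. Since $\ell\le\varphi_i$ at the test points, $|\langle\nabla\ell,\Sigma_i^{1/2}u_k\rangle|\le10\sigma$ for every $k$. Thus $\operatorname{sd}_{\rho_i}(\ell)\le10\sqrt d\,\sigma$, and Lemma 3 gives $\operatorname{sd}_\mu(\ell)\le120d^{3/2}\sigma$.

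The variable $X=c(\ell(\xi)-\ell(y))$ is centered and log-concave. Its standard deviation is at most $\min\{S,\sigma/\Gamma\}$. Integrating the tail bound of Lemma 1, we get

$$
\mathbb E(X-\sigma)_+\le Se^{1-\Gamma}\le\frac e{32n}\le v_i.
$$

Since $(\ell(y)+X)_+\le17v_i+(X-\sigma)_+$, the claim follows. ∎

### Proof of Proposition 2

Call $y^*\in Y$ *admissible* at an iteration if $\varphi_0(y^*)+\sum_i\hat\varphi_i(y^*)\le1/2$. By step 1, an admissible point exists whenever the master problem is reached. The models only increase, so this point was also admissible at all earlier iterations of the phase. Put $r=1/(32nS)$ and $y^\circ=(1-r)y^*$.

We use induction on the epochs and prove one more claim along the way. If the optimal $\mu$ at an iteration has density $e^{-V}$, then every point admissible at that iteration satisfies

$$
V(y^\circ)-H(\mu)\le7m\Gamma. \tag{10}
$$

Assume the proposition and (10) for the previous epoch, if there is one. In particular $|\mathcal P_i|\ge T-Q\ge2T/3$.

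**Step 1: a comparison point.** Fix an iteration and an admissible $y^*$. We construct a strictly feasible point $\mathsf P^\circ$ with $y=y^\circ$.

Put $v_i^\circ=\hat\varphi_i(y^*)+1/(3n)$. Let $\mu^\circ$ be uniform on the ball of radius $r$ around $y^\circ$. Let $\rho_i^\circ$ be uniform on the ball of radius $r$ around $P_iy^\circ$ in $U_i$. On these balls, every current cut of block $i$ satisfies $\ell_+\le\hat\varphi_i(y^*)+2rS<v_i^\circ$. Also

$$
\varphi_0(y^\circ)+\sum_iv_i^\circ\le\frac12+\frac1{32}+\frac13<1.
$$

To define $\nu_s^\circ$, let $\xi\sim\mu^s$ and $\xi'=(1-\alpha\Lambda)\xi+\alpha\Lambda y^\circ$. Let $\nu_s^\circ$ be the law of

$$
y^s+\frac{\xi'-y^s}\Lambda=\alpha y^\circ+(1-\alpha)\big[y^s+c(\xi-y^s)\big],\qquad c=\frac{1-\alpha\Lambda}{(1-\alpha)\Lambda}\le\frac1\Lambda.
$$

This measure has the required mean. For $s\in\mathcal P_i$, convexity and Proposition 1 give

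$$
\mathbb E_{\nu_s^\circ}\ell_+\le\alpha\ell_+(y^\circ)+18v_i^s<\alpha v_i^\circ+18v_i^s.
$$

It remains to bound the cost. Let $e^{-V}$ be the density of $\mu^s$. Then $V$ is convex and $\mathbb EV(\xi)=H(\mu^s)$. Relative entropy is invariant under invertible affine maps, so

$$
\begin{aligned}
\mathrm{KL}(\nu_s^\circ\|\bar\nu_s)&=\mathbb EV(\xi')-H(\xi')\\
&\le\alpha\Lambda\big(V(y^\circ)-H(\mu^s)\big)-m\ln(1-\alpha\Lambda)\\
&\le\alpha\Lambda(7m\Gamma+2m).
\end{aligned}
$$

The last line uses (10) for the previous epoch, and $\alpha\Lambda\le1/2$.

Both $\ln(1/r)$ and $\ln(1/v_i^\circ)$ are at most $\Gamma$. With $W=\sum_iw_i$, we conclude that

$$
\Phi(\mathsf P^\circ)\le m\Gamma+2d\Gamma W+\tfrac14(7m\Gamma+2m). \tag{11}
$$

Lemma 2 therefore applies at every iteration of the epoch.

**Step 2: growth of the optimal value.** Let $\mathsf P$ and $\mathsf P'$ be the solutions at two consecutive iterations of the epoch, with optimal values $\Phi_t$ and $\Phi_{t+1}$. Constraints are only added and weights only increase. So $\mathsf P'$ is feasible at iteration $t$, where its cost is at most $\Phi_{t+1}$.

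We bound the terms of (9) from below. By Pinsker's inequality, two measures whose probabilities of some event differ by at least $1/8$ have relative entropy at least $1/32$.

*A failing block.* If block $i$ fails, one of its new cuts satisfies $\ell(y)+\operatorname{sd}_{\rho_i}(\ell)/10>16v_i$. By Lemma 1, $\rho_i(\ell>16v_i)\ge1/4$.

If $v_i'\le2v_i$, then Markov's inequality gives $\rho_i'(\ell>16v_i)\le1/8$, so $\mathrm{KL}(\rho_i'\|\rho_i)\ge1/32$. Otherwise $B(v_i'/v_i)\ge1-\ln2>1/32$. In both cases the block contributes at least $w_i/32$ to (9).

*A null step.* Suppose that $X=\sum_iX_i>20\alpha$. Write $z^s=(1-\alpha)y^s+\alpha y$ for the mean of $\nu_s$, and define

$$
I_s=\{i:\ X_i>0,\ s\in\mathcal P_i,\ \ell_i(z^s)\ge90v_i^s+X_i\}.
$$

Fix $i$ with $X_i>0$. For $s\in\mathcal P_i$, the number $\sigma_s=90v_i^s-(1-\alpha)\ell_i(y^s)$ is nonnegative by Proposition 1. Let $\bar\sigma$ be its average over $\mathcal P_i$. The definition of $z_i$ gives

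$$
\alpha\ell_i(y)-4\bar\sigma=(4-3\alpha)\ell_i(z_i)-360\bar v_i\ge X_i.
$$

At least three quarters of the steps in $\mathcal P_i$ have $\sigma_s\le4\bar\sigma$. For these steps,

$$\ell_i(z^s)-90v_i^s=\alpha\ell_i(y)-\sigma_s\ge X_i.$$

Hence $i\in I_s$ for at least $T/2$ values of $s$.

The sums $\sum_{i\in I_s}X_i$ therefore lie in $[0,X]$ and have average at least $X/2$. So at least $T/3$ of them are at least $X/4>5\alpha$. Fix such an $s$, and put

$$
\ell=\sum_{i\in I_s}\ell_i,\qquad a=\alpha+18\sum_{i\in I_s}v_i^s.
$$

The mean of $\ell$ under $\nu_s$ is at least $5a$, so $\nu_s(\ell\ge5a)\ge1/e$. On the other hand, the new constraints and $\sum_iv_i'\le1$ give $\mathbb E_{\nu_s'}\ell_+\le a$. Thus $\nu_s'(\ell\ge5a)\le1/5$, and $\mathrm{KL}(\nu_s'\|\nu_s)\ge1/32$.

Since $\omega T/96=1/(384\alpha\Lambda)$, inequality (9) yields

$$
\Phi_{t+1}-\Phi_t\ge\frac1{32}\sum_{i\text{ fails}}w_i+\frac{\mathbf 1[\text{step }t\text{ is null}]}{384\,\alpha\Lambda}, \tag{12}
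$$

where the weights are those used at iteration $t$.

**Step 3: conclusion.** The total weight starts at $m/d$, and each iteration adds $\eta\sum_{i\text{ fails}}w_i$ to it. By (12) and $\Phi\ge0$, the total weight at iteration $t$ satisfies

$$
W\le\frac md+32\eta\,\Phi_t=\frac md+\frac{\Phi_t}{8d\Gamma}. \tag{13}
$$

Substitute (13) into (11) and use $\Phi_t\le\Phi(\mathsf P^\circ)$. This gives

$$\tfrac34\Phi(\mathsf P^\circ)\le\tfrac{19}4m\Gamma+\tfrac m2,\qquad\text{and hence}\qquad \Phi_t\le\Phi(\mathsf P^\circ)\le7m\Gamma.$$

We now prove (10) for the current $\mu=e^{-V}$. Note that $H(\mu^\circ)\le H(\pi)=H(\mu)+\mathrm{KL}(\mu\|\pi)$. By Jensen's inequality and (9),

$$
\begin{aligned}
V(y^\circ)-H(\mu)&\le\mathrm{KL}(\mu^\circ\|\mu)+H(\mu^\circ)-H(\mu)\\
&\le\mathrm{KL}(\mu^\circ\|\mu)+\Phi_t\le\Phi(\mathsf P^\circ)\le7m\Gamma.
\end{aligned}
$$

By (13), $W\le2m/d$ at every iteration. A block that has already failed $k$ times thus satisfies $(1+\eta)^k\le2n$. So $k\le2\ln(2n)/\eta\le Q-1$. Allowing one more failure at the last iteration gives the bound $Q$.

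Finally, (12) shows that at most $384\alpha\Lambda\cdot7m\Gamma$ null steps precede any iteration. This proves the bound on null steps and completes the induction. ∎

### Proof of Proposition 3

Fix a block $i$. We rewrite $\hat y$ as a convex combination adapted to this block.

Let $y$ be a serious point of an epoch $j\ge1$ at which block $i$ failed. With $z_i$ and $\bar y_i$ taken from its global test,

$$
\frac{p_j}Ty=\frac{p_j}{T\beta}z_i-\frac{p_j(1-\beta)}{T\beta}\bar y_i.
$$

We make this substitution for all such points.

Since $\beta\ge\alpha/4$, each point $z_i$ gets weight at most $4p_j/(T\alpha)$. Their total weight in epoch $j$ is at most

$$
\frac{4Qp_j}{T\alpha}\le\frac23p_{j-1}.
$$

The same bound holds for the total weight subtracted from $\bar y_i$. The passing points of epoch $j-1$ have average $\bar y_i$ and total weight at least $\frac23p_{j-1}$. So all coefficients remain nonnegative.

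The new combination has three kinds of points.

- At a passing point, $\varphi_i\le17v_i$.
- At a point $z_i$, $\varphi_i\le\ell_i(z_i)+1/(4n)\le361\bar v_i+X_i$.
- The failing points of epoch $0$ have total weight at most $p_0$.

Moreover $\frac23\bar v_i\le\frac1T\sum_sv_i^s$, because $|\mathcal P_i|\ge2T/3$.

Let $\langle\cdot\rangle$ denote the average over all serious steps with weights $p_j/T$, and set $X_i=0$ in epoch $0$. Convexity gives

$$
\varphi_i(\hat y)\le378\langle v_i\rangle+\frac4\alpha\langle X_i\rangle+p_0\max_Y\varphi_i. \tag{14}
$$

To bound the last term, let $y^\sharp$ be the point held at the start of the phase. For any $y\in Y$, a cut at $y$ shows that $\varphi_i(y)\le\varphi_i(y^\sharp)+2S+1/(4n)$. Since $\sum_{i\ge1}\varphi_i(y^\sharp)\le1000$,

$$
p_0\sum_{i\ge1}\max_Y\varphi_i\le\frac{1000+3nS}{32nS}\le32.
$$

Every serious step has $\varphi_0(y)+\sum_iv_i\le1$ and $\sum_iX_i\le20\alpha$. Summing (14), and using that $\varphi_0$ is affine and nonnegative on $Y$, we get

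$$
\frac{1000}\Delta\big(F(\hat y)-F_{\rm lo}\big)=\sum_{i\ge0}\varphi_i(\hat y)\le378+80+32<500.\qquad∎
$$

### Proof of Theorem 1

The lower bound $F_{\rm lo}$ is valid because cuts are minorants. The upper bound is valid by Proposition 3.

The initial gap is at most $(n+1)G+n\delta\le\varepsilon S$. A phase that ends early raises $F_{\rm lo}$ by at least $\Delta/2000$. A completed phase lowers $F_{\rm up}$ by $\Delta/2$. So there are $O(\Gamma)$ phases.

Each phase has at most $\Gamma+1$ epochs. By Proposition 2 and the choice of $\alpha$, the number of iterations in an epoch is at most

$$
T+1+2688\,\alpha\Lambda m\Gamma=O\big(\sqrt{Q\Lambda m\Gamma}+Q\Lambda\big)=O\big(d^{5/4}\sqrt m\,\Gamma^2+d^{5/2}\Gamma^3\big).
$$

Each iteration uses at most $2d+1$ rounds. Multiplying these counts gives (7). ∎

## C Convergence Analysis for the Linearly Constrained Problem

### Proof of Theorem 2

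We first verify the slope bound. Let $\bar x_i$ be the exact minimizer in (8) at a point with $\|y\|\le2$. Monotonicity of $\partial f_i$ gives

$$
\gamma\|\bar x_i-x_i^*\|\le\|A_i^T(2Ry-\lambda^*)\|+\gamma\|x_i^*\|\le5R\|A\|+\gamma D.
$$

Thus $\|\bar x_i\|\le(2+5\kappa)D$. By strong convexity, a $\delta$-minimizer lies within $\sqrt{2\delta/\gamma}\le D$ of $\bar x_i$. The slope of its cut has norm at most $2\kappa(3+5\kappa)\varepsilon\le G$. The slope of $\psi_0$ has norm $2R\|Ax^*\|\le G$. So Theorem 1 applies.

Substituting $x^*$ into (8) shows that $F\ge-f(x^*)-\varepsilon/2$ everywhere. At termination, therefore,

$$F_{\rm lo}\ge F_{\rm up}-\varepsilon/2\ge-f(x^*)-\varepsilon.$$

On the other hand, convexity of the $f_i$ gives

$$
\psi_0(y)+\sum_i\ell_i^0(y)\le-f(\hat x)-2R\langle y,A\hat x-b\rangle.
$$

Minimizing over $Y$ and using (4), we get $F_{\rm lo}\le-f(\hat x)-2R\|A\hat x-b\|$. The two bounds on $F_{\rm lo}$ give (2). ∎

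### Proof of Corollary 1

We simulate one round of Theorem 2 in all blocks in parallel. The objective $\Psi$ minimized in (8) is $h_i$ plus a $\gamma$-strongly convex function with $L'$-Lipschitz gradient, where $L'=L+\gamma$. Its minimizer $\bar x$ has norm at most $r_0=(2+5\kappa)D$.

The accelerated composite gradient method (Nesterov 2013) finds a $\delta$-minimizer in $O(\sqrt{L'/\gamma}\,\log(2+L'r_0^2/\delta))$ steps. This proves the second claim.

For the first claim, let $x^+$ be the proximal gradient step from $x$ with step size $1/L'$, and put $p=L'(x-x^+)$. By Lemma 2.3 of Beck and Teboulle (2009),

$$
\Psi(x^+)-\Psi(\bar x)\le\langle p,x-\bar x\rangle-\frac{\|p\|^2}{2L'}. \tag{15}
$$

Start from the ball of radius $2r_0$. At each step take $x$ to be the centroid of the current body, and keep the part where $\langle p,x-u\rangle\ge0$. If $p=0$, then $x^+$ is optimal. Otherwise the volume is multiplied by at most $1-1/e$, by Lemma 1.

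Put $r_1=\sqrt{2\delta/L'}\le r_0$. Within $O(d'\log(2r_0/r_1))=O(d'\Gamma')$ steps, some point within distance $r_1$ of $\bar x$ is removed. At that step $\langle p,x-\bar x\rangle\le r_1\|p\|$, so the right side of (15) is at most $L'r_1^2/2=\delta$. The block returns the best point $x^+$ it has seen. ∎

## D Proof of the Lower Bound

We combine a resisting oracle (Nemirovski and Yudin 1983) with pointer chasing (Nisan and Wigderson 1993). Each edge of a layered graph is encoded in many blocks, in such a way that two edges share at most one block.

**Parameters.** We use unit vectors $\xi_1,\dots,\xi_M\in\mathbb R^{d-1}$ with pairwise inner products at most $1-4\tau$. In regime 1, take $d=3$, equally spaced vectors and $\tau=2/M^2$. In regime 2, take $\tau=1/8$. Normalized random sign vectors show that $d=O(\log M)$ then suffices.

Put $q=M/\tau$ and $k=\log_2(Mq/2)$. Let $M\ge4$ be the least power of two with $M\ge32Kk$. Then $M=O(K\log K)$, and $q$ is a power of two. Put $J=Kk+1$ and $\sigma=6/M$, so that $4\sigma J\le1$.

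**Constraints.** Consider a graph with node layers $0,\dots,J$, each a copy of $\{0,1\}^k$. A node $(p_1,\dots,p_k)$ has two outgoing *sibling* edges, leading to $(p_2,\dots,p_k,0)$ and $(p_2,\dots,p_k,1)$ in the next layer. Fix a source in layer $0$.

Each of the $J$ layers of edges has its own $q^2$ blocks $x_i\in\mathbb R^d$, indexed by the points of the plane $\mathbb F_q^2$. Fix $M$ slopes in $\mathbb F_q$. Identify the $Mq$ edges of the layer with the lines of these slopes, so that siblings are parallel. An edge $e$ with the $j$-th slope gets the vector $a_e=(1,\xi_j)$. Its $q$ *entries* are the pairs $(i,j)$ with $i\in e$.

There are also scalar blocks $v_e$, one for each edge, and a scalar block $u$. The constraints are

$$x_i=\sum_{e\ni i}v_ea_e,$$

together with flow conservation for $v$ in layers $0,\dots,J-1$, with supply $u$ at the source. Let $A$ have orthonormal rows and this subspace as its kernel. Then $n=O(Jq^2)$ and $m\le dn$, which gives the sizes in the theorem.

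**Objectives.** The function of $u$ is $-u$ on $[0,1]$ and $+\infty$ elsewhere. The function of $v_e$ is the indicator of $[0,\infty)$. The function of $x_i$ is $\operatorname{dist}(x_i,C_i)$. Here $C_i$ is either the cone $C=\{(t,z):\|z\|\le t\}$, or

$$
C\cap\{(t,z):\langle\xi_j,z\rangle\le(1-\tau)t\}
$$

for a single $j$. In the second case we say that the entry $(i,j)$ is *dented*.

The $M$ caps that can be removed from $C$ are disjoint. Indeed, a common point of caps $j$ and $j'$ would force $\|\xi_j+\xi_{j'}\|>2(1-\tau)$, and hence $\langle\xi_j,\xi_{j'}\rangle>1-4\tau$.

The answer of block $i$ is determined by the query and the projection of the query point onto $C_i$. Say that a query *touches* $(i,j)$ if its projection onto $C$ lies in cap $j$. A query touches at most one entry. Denting an untouched entry of an undented block changes no earlier answer.

**The adversary.** Call an edge *burnt* if more than $q/2$ of its entries have been touched. Call a node burnt if one of its outgoing edges is burnt. In $K$ rounds, at most $2Kq$ edges per layer are burnt. So the fraction of burnt nodes in a layer is at most $4K/M\le1/(8k)$.

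From a given node, follow $k$ uniformly random edges, stopping early if layer $J$ is reached. Call the node *good* if, with probability greater than $1/2$, none of these edges leaves a burnt node. A good node is not burnt.

A walk from a uniform node is uniform in every layer. By Markov's inequality, at least three quarters of the nodes in each layer are therefore good at all times. Also, a walk of $k$ edges from any fixed node ends at a uniform node.

The adversary maintains a path from the source that ends at a good node. On seeing the queries of a round, it extends the path by $k$ edges so that:

- none of the new edges leaves a node that was burnt before this round;
- the new endpoint is good when the queries of this round are counted as well.

A random extension violates these conditions with probability less than $1/2+1/4$, so a suitable extension exists.

The adversary then *blocks* the sibling of each new edge, by denting $q/2$ of its entries that were untouched before this round. It answers the queries with the resulting cones.

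After $K$ rounds the path ends at an unburnt node of layer $J-1$. The *open* instance has no further dents. The *closed* instance also blocks both edges leaving the endpoint, using untouched entries. Siblings are parallel, so no block is dented twice. Both instances agree with all the answers. The method therefore gives the same output $\hat x$ on both. Let $\hat u$ be its $u$-component.

**The open instance.** Send a unit flow along the path and one further edge. The resulting feasible point minimizes every block function. So it forms a saddle point with $\lambda^*=0$, its value is $-1$, and its norm is $O(\sqrt n)$. The left side of (2) at $\hat x$ is at least $1-\hat u$.

**The closed instance.** We construct a vector $s\in\partial f(0)$ orthogonal to $\ker A$.

If $(i,j)$ is dented, put $s_i=\sigma(-(1-\tau),\xi_j)$. For the other cone blocks put $s_i=0$. Each $s_i$ lies in the polar cone of $C_i$ and has norm at most $1$. So it is a subgradient of the distance function at $0$.

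Put $c_e=\sum_{i\in e}\langle s_i,a_e\rangle$. A blocked edge has $c_e=q\sigma\tau/2=3$, and a path edge has $c_e=0$. Any other edge meets at most two blocked lines, in one point each, so $-4\sigma\le c_e\le0$.

Define a node potential $\chi$. It equals $2$ on the path, and $-4\sigma(J-t)\in[-1,0]$ at the other nodes of layer $t$. Put

$$
s_e=\chi(\operatorname{tail}e)-\chi(\operatorname{head}e)-c_e,\qquad s_u=-2.
$$

Then $s_e\le0$ for every edge:

- On a path edge, $s_e=0$.
- On a blocked edge, $s_e\le2+1-3=0$.
- If both ends are off the path, $s_e=-4\sigma-c_e\le0$.
- If only the head is on the path, $s_e\le-2+4\sigma\le0$.

The subdifferential of the function of $u$ at $0$ is $(-\infty,-1]$. Thus $s\in\partial f(0)$.

For $x\in\ker A$, flow conservation and $\chi=0$ on layer $J$ give

$$
\langle s,x\rangle=\sum_e\big(\chi(\operatorname{tail}e)-\chi(\operatorname{head}e)\big)v_e-2u=0.
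$$

So $s=-A^T\lambda^*$ for some $\lambda^*$ with $\|\lambda^*\|=\|s\|=O(\sqrt n)$, and $(0,\lambda^*)$ is a saddle point.

Choose $D,R=O(\sqrt n)$ large enough for all open and closed instances. In the closed instance, the left side of (2) at $\hat x$ is at least $f(\hat x)-\langle s,\hat x\rangle$. Every block contributes a nonnegative amount to this expression, and the block $u$ contributes at least $\hat u$.

The errors on the two instances thus sum to at least $1$. One of them is at least $1/2$, which proves Theorem 3. ∎
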